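\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{example}[definition]{Example}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{remark}[definition]{Remark}

\newcommand{\qr}{\mathcal{Q}}
\newcommand{\sch}{\mathcal{D}}
\newcommand{\nw}{\mathcal{N}}
\newcommand{\dom}{\mathbf{dom}}
\newcommand{\distp}{\boldsymbol{P}}
\newcommand{\fc}{\boldsymbol{f}}
\newcommand{\fg}{\boldsymbol{g}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\Nand}{\mathtt{Nand}}
\newcommand{\Rel}{\mathtt{R}}
\newcommand{\Pfin}{\mathcal{P}_{\mathrm{fin}}}
\newcommand{\Prule}{\mathcal{P}_{\mathrm{rule}}}
\newcommand{\Pnp}{\mathcal{P}^{k}_{\mathrm{npoly}}}
\newcommand{\BCQn}{\mathbf{BCQ}^{\lnot}}
\newcommand{\CQn}{\mathbf{CQ}^{\lnot}}
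\newcommand{\UCQn}{\mathbf{UCQ}^{\lnot}}
\newcommand{\UCQni}{\mathbf{UCQ}^{\lnot,\neq}}
\newcommand{\containment}{\textsc{Containment}}
\newcommand{\parasound}{\textsc{Parallel-Sound}}
\newcommand{\paracom}{\textsc{Parallel-Complete}}
\newcommand{\paracor}{\textsc{Parallel-Correct}}

\title{Parallel-Correctness and Containment for Conjunctive Queries with
Negation: A Proof by a Single Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A query is parallel-correct under a distribution policy if evaluating it
separately on every server, and collecting the answers, always gives the result
of central evaluation. Geck, Ketsman, Neven and Schwentick proved that
parallel-correctness, parallel-soundness and parallel-completeness are
coNEXPTIME-complete for (unions of) conjunctive queries with safe negation, when
arities are unbounded and policies are given by rules or by non-deterministic
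polynomial-time tests. They proved the same for containment of such queries.
This paper gives a simpler proof of these theorems. Their chain of three
reductions is replaced by one reduction from succinct 3-colourability. It uses
two relation names, no union, and a policy that withholds a single fact.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In the massively parallel communication model of Koutris and Suciu~\cite{KS11},
the cheapest way to answer a query takes one round: a distribution policy sends
facts to servers, and every server runs the query on what it has received.
Ameloot et al.~\cite{AGKNS15} asked when this procedure returns the right answer
on all instances, and called the property \emph{parallel-correctness}. With
negation it can fail in two ways. A server may report a wrong answer, which
violates \emph{parallel-soundness}, or all servers may miss a right one, which
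violates \emph{parallel-completeness}.

The main theorem of Geck, Ketsman, Neven and
Schwentick~\cite[Theorem~6.2]{GKNS16} states that each of the three properties
is coNEXPTIME-complete for unions of conjunctive queries with safe negation.
Here arities are unbounded, and policies are given by rules or by
non-deterministic polynomial-time tests. Their lower bounds hold for Boolean
queries without union, and their upper bounds allow inequalities. On the way,
they show that containment is coNEXPTIME-complete for the same
queries~\cite[Theorem~5.7]{GKNS16}. We reprove both theorems in this generality.

The difficulty lies in the lower bounds, which are obtained in~\cite{GKNS16} in
three stages. The first reduces succinct 3-colourability to containment in a
union of two queries: one finds an uncoloured vertex and the other a
monochromatic edge. The second removes the union by storing several labelled
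instances in one and adding a relation that activates a disjunct. The third
passes from containment to the parallel problems. It uses another layer of
labels, four control relations and a network that grows with the queries.

We change the encoding of colours so that the second and third constructions are
not needed. Every vertex gets a sequence of four facts, of which the first is
forced to be present and the last to be absent. One of the three steps of this
sequence must lead from a present fact to an absent one, and the first such step
is the colour of the vertex. An uncoloured vertex is therefore impossible. Only
the query that finds a monochromatic edge remains, and there is no union to
remove.

The same query serves for the parallel problems, because in this encoding
\emph{deleting a fact recolours a vertex}. Recolouring a vertex can spoil a
proper colouring, and it can repair an improper one. If the graph is
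3-colourable, a server that misses one particular fact can thus err in both
directions. Otherwise every colouring is improper, and the missing fact makes no
difference.

The upper bounds for the parallel problems become shorter as well. They need no
small-model property, since the universe of a policy admits only exponentially
many facts. The only result that we use without proof is the NEXPTIME-hardness
of succinct 3-colourability, which is also the starting point of~\cite{GKNS16}.

\bigskip
\noindent
{\bf Outline.} Section~\ref{sec:relwork} reviews earlier work and the origin of
our ingredients, and Section~\ref{sec:defs} fixes notation.
Section~\ref{sec:containment} presents the construction and applies it to
containment. Section~\ref{sec:negation} applies it to the three parallel
problems. Section~\ref{sec:discussion} contains closing remarks.

\section{Related work}
\label{sec:relwork}

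For conjunctive queries without negation, containment is
NP-complete~\cite{CM77} and parallel-correctness is
$\Pi^p_2$-complete~\cite{AGKNS15}. With negation, Levy and Sagiv~\cite{LS93}
decide containment by inspecting instances over a small domain. For bounded
arity this problem is $\Pi^p_2$-complete; see Mugnier, Simonet and
Thomazo~\cite{MST12}.

The closest work is that of Geck et al.~\cite{GKNS16}, which also has a journal
version~\cite{GKNS19}. Our comparisons and statement numbers refer to the arXiv
version. We are not aware of a different proof of their theorems. The recent
study of containment over semirings by Badia et al.~\cite{BNPPT26} quotes the
coNEXPTIME bound for set semantics as a known result.

We keep several ingredients of~\cite{GKNS16}. One is the choice of source
problem. Another is the simulation of a circuit by atoms over a truth table,
with two variables standing for the truth values. A policy that isolates one
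fact occurs in their coNP lower bounds for unions of full queries, where a
nullary fact switches between disjuncts. The upper bound for containment is
theirs and is included for completeness. They attribute the restriction argument
behind it to Afrati, Cosmadakis and Yannakakis~\cite{ACY95}.

The principle behind our encoding is also old. A path from a true atom to a
false one contains a step from true to false, and this is a standard example of
an entailment that no single homomorphism witnesses~\cite{LM07,MST12}.
Representing a label by the position at which a source--sink chain is cut is
familiar from graph-cut optimisation, as in Ishikawa~\cite{Ish03}. What we add
is the use of exponentially many such chains, addressed by a circuit, to obtain
all four lower bounds from one union-free construction.

\section{Definitions}
\label{sec:defs}

We work in the framework of~\cite{GKNS16}.

\subsection{Queries and instances}

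Data values come from an infinite set $\dom$ and are written as strings over a
fixed alphabet. Those of length at most $n$ form the set $\dom_n$. We fix two
data values and call them $0$ and $1$. A \emph{schema} $\sch$ consists of
finitely many relation names with arities. A \emph{fact} is an expression
$R(a_1,\dots,a_k)$ with $R\in\sch$ of arity $k$ and $a_i\in\dom$. It is
\emph{over} $U\subseteq\dom$ if all $a_i$ lie in $U$. An \emph{instance} is a
finite set of facts. \emph{Atoms} are formed like facts, with variables in place
of data values.

A \emph{conjunctive query with negation and inequalities} is a rule
\[
  H(\bx)\leftarrow L_1,\dots,L_p,
\]
where $H\notin\sch$ and every \emph{literal} $L_i$ is an atom, a negated atom or
an inequality between variables. Queries contain no constants, and they are
\emph{safe}: each variable occurs in some positive atom of the body. A
\emph{valuation} $V$ maps the variables to data values. It \emph{satisfies} the
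query on an instance $I$ if it maps the positive atoms into $I$, maps the
negated atoms to facts outside $I$, and respects the inequalities. The result
$\qr(I)$ of a query $\qr$ consists of the facts $H(V(\bx))$ for the satisfying
valuations $V$. A \emph{union} of finitely many such queries, with a common head
relation, returns the union of their results.

The class of all these unions is $\UCQni$. Forbidding inequalities gives
$\UCQn$, and forbidding union as well gives $\CQn$. The class $\BCQn$ consists
of the \emph{Boolean} queries in $\CQn$, that is, those with head $H()$. Such a
query \emph{holds} on $I$ if its result is nonempty. We write
$\qr\subseteq\qr'$ if $\qr(I)\subseteq\qr'(I)$ for every instance $I$.

\subsection{Networks and distribution policies}

A \emph{distribution policy} $\distp$ has a \emph{universe} $U\subseteq\dom$ and
a finite nonempty \emph{network} $\nw\subseteq\dom$ of \emph{nodes}. It assigns
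to every node $\kappa$ a set $\mathit{rfacts}_{\distp}(\kappa)$ of facts over
$U$, for which $\kappa$ is \emph{responsible}. A fact may have any number of
responsible nodes, including none. There are three kinds of representation.
\begin{itemize}
\item A policy in $\Pfin$ lists $U$ and all pairs $(\kappa,\fc)$ such that
  $\kappa$ is responsible for $\fc$.
\item A policy in $\Prule$ lists $U$ and a set of rules $(A,\kappa)$, where $A$
  is an atom that may also contain constants from $U$. The rule makes $\kappa$
  responsible for all facts that arise from $A$ by substituting values from $U$
  for the variables.
\item For fixed $k\ge2$, a policy in $\Pnp$ is given by a number $n$ in unary
  and a non-deterministic Turing machine. Here $U=\nw=\dom_n$, and $\kappa$ is
  responsible for $\fc$ if the machine can accept $(\kappa,\fc)$ within
  $|(\kappa,\fc)|^k$ steps.
\end{itemize}

\subsection{Parallel-correctness, soundness, and completeness}

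One-round evaluation of $\qr$ on $I$ under $\distp$ returns
\[
  [\qr,\distp](I)=\bigcup_{\kappa\in\nw}
  \qr\big(I\cap\mathit{rfacts}_{\distp}(\kappa)\big).
\]

\begin{definition}
Let $\distp$ have universe $U$. A query $\qr$ is \emph{parallel-sound} under
$\distp$ if $[\qr,\distp](I)\subseteq\qr(I)$ for all instances $I$ over $U$. It
is \emph{parallel-complete} if $\qr(I)\subseteq[\qr,\distp](I)$ for all these
instances, and \emph{parallel-correct} if it has both properties.
\end{definition}

\subsection{Algorithmic problems}

The problem $\containment(\mathcal C,\mathcal C')$ asks whether
$\qr\subseteq\qr'$, for given $\qr\in\mathcal C$ and $\qr'\in\mathcal C'$. The
problems $\parasound(\mathcal C,\mathcal P)$, $\paracom(\mathcal C,\mathcal P)$
and $\paracor(\mathcal C,\mathcal P)$ ask whether a given $\qr\in\mathcal C$ has
the respective property under a given $\distp\in\mathcal P$. The schema is
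determined by the input, so arities are unbounded. Hardness refers to
polynomial-time many-one reductions.

A Boolean circuit $C$ with $2\ell$ inputs, $\ell\ge1$, \emph{describes} the
graph on $\{0,1\}^\ell$ whose edges are the pairs $(u,v)$ with $C(uv)=1$. By a
\emph{colouring} we mean an arbitrary map $\chi:\{0,1\}^\ell\to\{1,2,3\}$. It is
\emph{proper} if $\chi(u)\neq\chi(v)$ for all edges $(u,v)$, and the graph is
\emph{3-colourable} if it has a proper colouring.

\begin{theorem}[Papadimitriou and Yannakakis~\cite{PY86}]
\label{thm:py}
It is NEXPTIME-complete to decide whether the graph described by a given circuit
is 3-colourable.
\end{theorem}

\section{Containment of CQ$^\lnot$ and UCQ$^\lnot$}
\label{sec:containment}

We begin with the construction that underlies all lower bounds. Let $C$ be a
circuit that describes a graph $G$ on $\{0,1\}^\ell$, and let $r=\ell+2$. The
schema consists of a ternary relation $\Nand$ and an $r$-ary relation $\Rel$.
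Bit strings are identified with tuples over $\{0,1\}$.

\paragraph{Colourings as instances.}
To each vertex $v$ we assign four strings of length $r$:
\[
  p_0(v)=0^r,\qquad p_1(v)=01v,\qquad p_2(v)=10v,\qquad p_3(v)=1^r.
\]
A colouring $\chi$ is represented by the instance
\[
  I_\chi=\big\{\Nand(a,b,1-ab)\mid a,b\in\{0,1\}\big\}\cup
  \big\{\Rel(p_i(v))\mid v\in\{0,1\}^\ell,\ 0\le i<\chi(v)\big\}.
\]
The string $p_i(v)$ determines $i$, and for $i\in\{1,2\}$ it also determines
$v$. Hence, for all vertices $v$ and all $i\in\{0,1,2,3\}$,
\begin{equation}
  \label{eq:code}
  \Rel(p_i(v))\in I_\chi\quad\Longleftrightarrow\quad i<\chi(v).
\end{equation}

\begin{example}
The table shows which facts of a vertex $v$ are present ($+$) in $I_\chi$.
\[
\begin{array}{c|cccc}
  \chi(v) & \Rel(0^r) & \Rel(01v) & \Rel(10v) & \Rel(1^r)\\ \hline
  1 & + & - & - & -\\
  2 & + & + & - & -\\
  3 & + & + & + & -
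\end{array}
\]
Each colour is recognised by one present fact followed by one absent fact, so
the same pair of literals can test for any of them. Deleting $\Rel(01v)$ turns
colour~2 into colour~1.\hfill$\Box$
\end{example}

\paragraph{The circuit.}
A \emph{conflict} is a tuple
\begin{equation}
  \label{eq:conflict}
  \big(p_{c-1}(u),\ p_c(u),\ p_{c-1}(v),\ p_c(v)\big),
\end{equation}
where $(u,v)$ is an edge of $G$ and $c\in\{1,2,3\}$. From $C$ we compute, in
polynomial time, a circuit $D$ with $4r$ inputs that accepts exactly the
conflicts. For each $c$, it reads $u$ and $v$ from the last $\ell$ bits of two
input strings: the second and fourth if $c=1$, and the first and third
otherwise. It accepts if, for some $c$, the input equals~\eqref{eq:conflict} and
$C(uv)=1$. We build $D$ from binary NAND gates, in such a way that every input
feeds some gate and the output is produced by a gate.

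Every input and every gate of $D$ gets its own variable. The variables of the
inputs form four $r$-tuples $\bx,\bx',\by,\by'$, and the variable of the output
gate is $w_1$. Let $w_0$ be one further variable. The set \textsc{gates}
contains an atom $\Nand(z',z'',z)$ for each gate, where $z$ is the variable of
the gate and $z',z''$ are the variables of its two arguments.

\paragraph{The queries.}
Let \textsc{base} consist of the six literals
\begin{gather*}
  \Nand(w_0,w_0,w_1),\ \Nand(w_0,w_1,w_1),\ \Nand(w_1,w_0,w_1),\
  \Nand(w_1,w_1,w_0),\\
  \Rel(w_0,\dots,w_0),\ \lnot\Rel(w_1,\dots,w_1),
\end{gather*}
and define
\[
\begin{array}{llcl}
  \qr_1: & H() & \leftarrow & \textsc{base},\\[2pt]
  \qr_2: & H() & \leftarrow & \textsc{base},\ \textsc{gates},\
  \Rel(\bx),\ \lnot\Rel(\bx'),\ \Rel(\by),\ \lnot\Rel(\by').
\end{array}
\]
Both queries are safe, because every variable occurs in a $\Nand$-atom. They
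belong to $\BCQn$ and can be computed from $C$ in polynomial time.

\begin{lemma}
\label{lem:main}
The queries have the following properties.
\begin{enumerate}
\item If $G$ is not 3-colourable, then $\qr_1(I)=\qr_2(I)$ for every
  instance~$I$.
\item Let $\chi$ be a colouring. Then $\qr_1$ holds on $I_\chi$. Moreover,
  $\qr_2$ holds on $I_\chi$ if and only if $\chi$ is not proper.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that $V$ satisfies $\qr_1$ on an arbitrary instance $I$. Put
$h(0)=V(w_0)$ and $h(1)=V(w_1)$, and apply $h$ to strings bit by bit. Since
$\Rel(h(0^r))\in I$ and $\Rel(h(1^r))\notin I$, the number
\[
  \chi_{I,V}(v)=\min\{\,i\mid\Rel(h(p_i(v)))\notin I\,\}
\]
exists and lies in $\{1,2,3\}$ for every vertex $v$. So $\chi_{I,V}$ is a
colouring. We claim:
\begin{equation}
  \tag{$*$}
  \text{if $\chi_{I,V}$ is not proper, then $\qr_2$ holds on $I$.}
\end{equation}
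Let $(u,v)$ be an edge whose ends both have colour $c$, and run $D$ on the
conflict~\eqref{eq:conflict}. Whenever an input or gate takes the value $b$, map
its variable to $h(b)$. The output is $1$, so this agrees with $V$ on $w_1$ and
extends $V$ to a valuation for $\qr_2$. The atoms of \textsc{gates} are
satisfied, since \textsc{base} guarantees $\Nand(h(a),h(b),h(1-ab))\in I$ for
all bits $a,b$. The last four literals are satisfied because
$\chi_{I,V}(u)=\chi_{I,V}(v)=c$. This proves~$(*)$.

\medskip\noindent\textbf{1.}
If no colouring is proper, then $(*)$ gives $\qr_1\subseteq\qr_2$. The converse
inclusion holds because $\qr_2$ contains all literals of $\qr_1$.

\medskip\noindent\textbf{2.}
The valuation $V=\{w_0\mapsto0,\ w_1\mapsto1\}$ satisfies $\qr_1$ on $I_\chi$.

\smallskip\noindent\emph{(If)}
By~\eqref{eq:code} we have $\chi_{I_\chi,V}=\chi$, so $(*)$ applies.

\smallskip\noindent\emph{(Only if)}
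Let $W$ satisfy $\qr_2$ on $I_\chi$. By safety, all its values are bits. As
$\Rel(0^r)\in I_\chi$, the literal $\lnot\Rel(w_1,\dots,w_1)$ forces $W(w_1)=1$.
The $\Nand$-facts of $I_\chi$ are exactly the truth table of NAND, so $W$
describes an accepting computation of $D$. Thus $W(\bx,\bx',\by,\by')$ is the
conflict~\eqref{eq:conflict} for some edge $(u,v)$ and some $c$.
By~\eqref{eq:code}, the last four literals say that $c-1<\chi(u)\le c$ and
$c-1<\chi(v)\le c$. Hence $\chi(u)=\chi(v)$.
\end{proof}

\begin{proposition}
\label{prop:cont-lower}
$\containment(\BCQn,\BCQn)$ is coNEXPTIME-hard.
\end{proposition}

\begin{proof}
If $G$ is not 3-colourable, then $\qr_1\subseteq\qr_2$ by
Lemma~\ref{lem:main}.1. If $\chi$ is a proper colouring, then $I_\chi$ refutes
this containment by Lemma~\ref{lem:main}.2. Now apply Theorem~\ref{thm:py}.
\end{proof}

For the matching upper bound we recall the argument of~\cite{GKNS16}.

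\begin{proposition}
\label{prop:cont-upper}
$\containment(\UCQni,\UCQni)$ is in coNEXPTIME.
\end{proposition}

\begin{proof}
Let the input $(\qr,\qr')$ have length $m$. Suppose that a valuation $V$ for a
disjunct of $\qr$ yields a fact $\fc\in\qr(I)\setminus\qr'(I)$. Let $X$ be the
range of $V$, so $|X|\le m$, and let $J$ consist of the facts of $I$ that are
over $X$. A valuation with values in $X$ is satisfying on $J$ exactly if it is
satisfying on $I$. This applies to $V$ and, by safety, to every valuation that
satisfies a disjunct of $\qr'$ on $J$. Hence $\fc\in\qr(J)\setminus\qr'(J)$.

Queries have no constants, so we may rename the values of $J$ into a fixed set
of $m$ values. Over this set and the relations of the queries there are at most
$m\cdot m^m$ facts. To verify non-containment in exponential time, guess a set
of these facts and evaluate both queries by trying all valuations.
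\end{proof}

The two propositions give the result of this section.

\begin{theorem}[{\cite[Theorem~5.7]{GKNS16}}]
\label{thm:containment}
Over schemas of unbounded arity, $\containment(\mathcal C,\mathcal C)$ is
coNEXPTIME-complete for every query class $\mathcal C$ with
$\BCQn\subseteq\mathcal C\subseteq\UCQni$.
\end{theorem}

\section{Parallel-correctness: unions of conjunctive queries with negation}
\label{sec:negation}

We now turn to the main theorem. It covers, in particular, the classes $\CQn$
and $\UCQn$.

\begin{theorem}[{\cite[Theorem~6.2]{GKNS16}}]
\label{thm:main}
Let $\BCQn\subseteq\mathcal C\subseteq\UCQni$, and let $\mathcal P$ be $\Prule$
or $\Pnp$ for some $k\ge2$. Over schemas of unbounded arity, each of the
following is coNEXPTIME-complete:
\begin{itemize}
\item $\parasound(\mathcal C,\mathcal P)$,
\item $\paracom(\mathcal C,\mathcal P)$,
\item $\paracor(\mathcal C,\mathcal P)$.
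\end{itemize}
\end{theorem}

Membership is shown in Proposition~\ref{prop:upper} and hardness in
Proposition~\ref{prop:lower}.

\subsection{Upper bounds}

\begin{proposition}
\label{prop:upper}
For queries from $\UCQni$ and policies from $\Pfin$, $\Prule$ or $\Pnp$ with
$k\ge2$ fixed, all three problems are in coNEXPTIME.
\end{proposition}

\begin{proof}
Let the input $(\qr,\distp)$ have length $m$. The universe $U$ and the network
have $2^{O(m)}$ elements. Relations that do not occur in $\qr$ can be ignored.
The number of remaining relations, their arities and the number of variables are
at most $m$. So there are $2^{O(m^2)}$ facts over $U$ and $2^{O(m^2)}$
valuations into $U$. Whether a node is responsible for a fact can be decided
deterministically in time $2^{m^{O(1)}}$, by consulting the list or the rules,
or by trying all runs of the machine up to its polynomial time bound.

We can therefore guess an instance $I$ over $U$ and compute, in exponential
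time, the facts received by every node and the sets $\qr(I)$ and
$[\qr,\distp](I)$. Accepting when the inclusion or equality in question fails
decides the complement of the problem.
\end{proof}

\subsection{Lower bounds}

The query $\qr_2$ of Section~\ref{sec:containment} is used without change, so we
only have to supply a policy.

\begin{proposition}
\label{prop:lower}
For queries from $\BCQn$ and policies from $\Prule$ or $\Pnp$ with $k\ge2$
fixed, all three problems are coNEXPTIME-hard. For $\Prule$ this holds even with
two data values, two nodes, and exactly one responsible node for each fact.
\end{proposition}

\begin{proof}
Let $C$ describe a graph $G$ on $\{0,1\}^\ell$. We may assume that $(s,t)$ is an
edge, where $s=0\cdots00$ and $t=0\cdots01$. To achieve this, increase $\ell$ by
one, place the given graph on the vertices with first bit $1$, and add $(s,t)$
as the only other edge. This does not affect 3-colourability, and the circuit
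can be adapted in polynomial time.

Construct $\qr_1$ and $\qr_2$ for this graph, and let $\fg=\Rel(p_1(s))$. The
policy $\distp$ has universe $\{0,1\}$. It makes node $\kappa_1$ responsible for
all facts except $\fg$, and node $\kappa_2$ for $\fg$ alone. Since $\qr_2$ needs
a $\Nand$-fact, it never holds at $\kappa_2$. Thus, for every instance $I$ over
the universe,
\begin{equation}
  \label{eq:dist}
  [\qr_2,\distp](I)=\qr_2(I\setminus\{\fg\}).
\end{equation}

\smallskip\noindent\emph{Correctness.}
Suppose first that $G$ is not 3-colourable. No valuation maps an atom of $\qr_1$
to $\fg$, because $\fg$ contains both $0$ and $1$, whereas each $\Rel$-atom of
$\qr_1$ repeats a single variable. With Lemma~\ref{lem:main}.1 we obtain
\[
  \qr_2(I\setminus\{\fg\})=\qr_1(I\setminus\{\fg\})=\qr_1(I)=\qr_2(I)
\]
for all $I$. So $\qr_2$ is parallel-correct, and hence parallel-sound and
parallel-complete.

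Suppose now that $G$ is 3-colourable. For a colouring $\chi$, let $\chi_i$ be
the colouring that gives $s$ the colour $i$ and agrees with $\chi$ elsewhere.
Then $I_{\chi_2}\setminus\{\fg\}=I_{\chi_1}$. Consider the instance
$I_{\chi_2}$. By Lemma~\ref{lem:main}.2 and~\eqref{eq:dist}, central evaluation
returns $H()$ exactly if $\chi_2$ is not proper, and distributed evaluation
returns $H()$ exactly if $\chi_1$ is not proper. By permuting colours, we can
choose a proper colouring $\chi$ with any two distinct colours on $s$ and $t$.
\begin{itemize}
\item Choose $\chi(s)=2$ and $\chi(t)=1$. Then $\chi_2=\chi$ is proper and
  $\chi_1$ is not, so $\qr_2$ is not parallel-sound.
\item Choose $\chi(s)=1$ and $\chi(t)=2$. Then $\chi_1=\chi$ is proper and
  $\chi_2$ is not, so $\qr_2$ is not parallel-complete.
\end{itemize}
Each of the three properties therefore holds if and only if $G$ is not
3-colourable. By Theorem~\ref{thm:py}, it remains to write down the policy in
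polynomial time.

\smallskip\noindent\emph{Representation.}
Let $\fg=\Rel(b_1,\dots,b_r)$. In $\Prule$ we take the rules $(\fg,\kappa_2)$,
$(\Nand(z_1,z_2,z_3),\kappa_1)$ and
\[
  \big(\Rel(z_1,\dots,z_{i-1},\,1-b_i,\,z_{i+1},\dots,z_r),\ \kappa_1\big)
  \qquad\text{for } 1\le i\le r.
\]
For $\Pnp$, fix $n$ with $0,1,\kappa_1,\kappa_2\in\dom_n$. The machine accepts
$(\kappa_2,\fg)$ and all pairs $(\kappa_1,\fc)$ with $\fc\neq\fg$. With $\fg$
stored in its states, it needs a single scan of its input and so meets the time
bound. The universe and the network may now be larger. The additional nodes
receive nothing, so~\eqref{eq:dist} holds for all instances over $\dom_n$, and
the correctness argument applies word for word.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\begin{remark}
Since policies may leave facts without a responsible node, the same query shows
that $\parasound(\BCQn,\Pfin)$ and $\paracor(\BCQn,\Pfin)$ are coNEXPTIME-hard.
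Take the universe $\{0,1\}$ and a single node that is responsible for
$\Rel(0^r)$, $\Rel(1^r)$ and the eight $\Nand$-facts. Over this universe,
$\qr_1$ depends on these ten facts only. So $\qr_2$ is parallel-correct if $G$
is not 3-colourable. If $\chi$ is proper, then the node receives from $I_\chi$
the instance of the constant colouring $1$. That colouring is not proper, as $G$
has an edge, and so $\qr_2$ is not parallel-sound. This argument does not cover
parallel-completeness.
\end{remark}

\section{Discussion}
\label{sec:discussion}

We have derived the coNEXPTIME lower bounds of Geck et al.\ for containment,
parallel-soundness, parallel-completeness and parallel-correctness from one pair
of queries and one lemma. Under the encoding used here, every instance that
satisfies six literals defines a total colouring, and the loss of one fact can
change that colouring. The first property replaces the elimination of union, and
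the second replaces the reduction from containment to the parallel problems.

The proof also shows how little is needed for hardness. The query $\qr_2$ has
three negated atoms and two relation names, only one of which has unbounded
arity. The two general reductions of~\cite{GKNS16} that we bypass apply to
arbitrary Boolean queries with negation and keep their independent interest. The
separate results of that paper on negation-free queries, bounded arity and full
queries have not been revisited here.

\begin{thebibliography}{99}

\bibitem{ACY95}
F.~N. Afrati, S.~S. Cosmadakis and M.~Yannakakis.
On Datalog vs.\ polynomial time.
\emph{Journal of Computer and System Sciences}, 51(2):177--196, 1995.

\bibitem{AGKNS15}
T.~J. Ameloot, G.~Geck, B.~Ketsman, F.~Neven and T.~Schwentick.
Parallel-correctness and transferability for conjunctive queries.
In \emph{PODS}, 2015. arXiv:1412.4030.

\bibitem{BNPPT26}
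G.~Badia, C.~Noguera, G.~Petreni, A.~Portone and V.~Tannen.
Containment of conjunctive queries with negative information over semirings.
arXiv:2610.27957, 2026.

\bibitem{CM77}
A.~K. Chandra and P.~M. Merlin.
Optimal implementation of conjunctive queries in relational data bases.
In \emph{STOC}, pages 77--90, 1977.

\bibitem{GKNS16}
G.~Geck, B.~Ketsman, F.~Neven and T.~Schwentick.
Parallel-correctness and containment for conjunctive queries with union and
negation.
arXiv:1512.06246, 2015. Conference version in \emph{ICDT}, LIPIcs 48, pages
9:1--9:17, 2016.

\bibitem{GKNS19}
G.~Geck, B.~Ketsman, F.~Neven and T.~Schwentick.
Parallel-correctness and containment for conjunctive queries with union and
negation.
\emph{ACM Transactions on Computational Logic}, 20(3), Article 18, 2019.

\bibitem{Ish03}
H.~Ishikawa.
Exact optimization for Markov random fields with convex priors.
\emph{IEEE Transactions on Pattern Analysis and Machine Intelligence},
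25(10):1333--1336, 2003.

\bibitem{KS11}
P.~Koutris and D.~Suciu.
Parallel evaluation of conjunctive queries.
In \emph{PODS}, pages 223--234, 2011.

\bibitem{LM07}
M.~Lecl\`ere and M.-L. Mugnier.
Some algorithmic improvements for the containment problem of conjunctive queries
with negation.
In \emph{ICDT}, 2007.

\bibitem{LS93}
A.~Y. Levy and Y.~Sagiv.
Queries independent of updates.
In \emph{VLDB}, pages 171--181, 1993.

\bibitem{MST12}
M.-L. Mugnier, G.~Simonet and M.~Thomazo.
On the complexity of entailment in existential conjunctive first-order logic
with atomic negation.
\emph{Information and Computation}, 215:8--31, 2012.

\bibitem{PY86}
C.~H. Papadimitriou and M.~Yannakakis.
A note on succinct representations of graphs.
\emph{Information and Control}, 71(3):181--185, 1986.

\end{thebibliography}

\end{document}
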